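# Understanding Gaussian-k Sparsification: Bandwidth Collapse, Freezing and Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact Top-$k$ selection is slow on GPUs. A common substitute fits a distribution to the error-compensated gradient and thresholds at a fitted quantile. We show that the Gaussian$_k$ operator of Shi et al. (2019), which works this way, does not approximate Top$_k$ over a training run, even when the gradients are exactly Gaussian. First, error compensation produces a phase transition at the target density $k/d=1-\Phi(\sqrt6)\approx0.72\%$. Below it, the traffic generated by Gaussian noise grows only logarithmically in time, and we find the limiting histogram exactly. Second, on a smooth convex problem with Gaussian gradient coordinates, GaussianK-SGD leaves almost every parameter untouched forever, whatever the step sizes. Third, the same mechanism removes noise. When the signal occupies $s$ coordinates, GaussianK-SGD converges at a rate that is polylogarithmic in $d$, up to the sharp limit $s\sim d/(2\ln(d/k))$. On such problems it can be exponentially faster than both Dense-SGD and TopK-SGD.

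## 1 Introduction

Sparsified SGD with error compensation minimizes $f:\mathbb R^d\to\mathbb R$ on $P$ workers through

$$u_t^p=g_t^p+\epsilon_t^p,\qquad x_{t+1}=x_t-\frac{\eta_t}{P}\sum_{p=1}^P \mathrm{Comp}(u_t^p),\qquad \epsilon_{t+1}^p=u_t^p-\mathrm{Comp}(u_t^p).$$

Here $g_t^p$ is a stochastic gradient and $x_1=\epsilon_1^p=0$. TopK-SGD keeps the $k$ coordinates of $u_t^p$ with the largest magnitude. Shi et al. (2019) observed that the histogram of $u_t^p$ is bell shaped and replaced this selection by the threshold

$$\theta(u)=\operatorname{mean}(u)+z\operatorname{sd}(u),\qquad z=\Phi^{-1}(1-k/d),$$

where $\Phi$ is the standard normal distribution function. We study two versions of their Gaussian$_k$ operator.

- The **plain** rule sends the coordinates with $|u_i|>\theta(u)$.
- The **corrected** rule is their Algorithm 1 as printed. Starting at $\theta(u)$, it counts the coordinates above the threshold at most four times. It halves the threshold after a count below $2k/3$, multiplies it by $3/2$ after a count above $4k/3$, and stops otherwise. It sends the last set that it counted.

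The operator is meant to inherit both the bandwidth and the convergence of Top$_k$. Existing theory cannot decide whether it does. That theory needs the compression error to be contractive or uniformly bounded, whereas Gaussian$_k$ can map an arbitrarily large vector to zero.

Experiments also leave a puzzle. Shi et al. report that their operator sends too little after the first epochs. Li and Hoefler (2022) measure a shortfall of an order of magnitude and attribute it to the difference between the real distribution and a Gaussian. We show that error compensation causes such a shortfall by itself. The threshold shapes the residual, the residual sets the next threshold, and this loop is unstable at small densities.

**Contributions.** (1) We find the critical point of this loop, the limiting distribution beyond it, and the exact asymptotic traffic. At $k=0.001d$, the plain rule driven by Gaussian noise sends about $16k\ln T$ values in $T$ iterations instead of $kT$ (Theorem 1). (2) We prove that both rules can freeze permanently on a convex problem that satisfies the Gaussian hypothesis (Theorem 2). (3) We prove what is, to our knowledge, the first convergence theorem for GaussianK-SGD that does not assume an accurate threshold. It covers non-convex objectives, and its sparsity condition has the best possible constant (Theorem 3). It yields an exponential separation from Dense-SGD and TopK-SGD (Theorem 4).

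## 2 Related Work

**Gradient Sparsification.** Stich et al. (2018) and Karimireddy et al. (2019) analyze error compensation for contractive operators, and Berg Thomsen et al. (2026) give a recent tight analysis of error feedback. Sahu et al. (2021) treat a fixed threshold, for which the residual is bounded by design. We adapt the virtual iterate of this literature to a residual that grows without bound.

**Threshold Estimation.** Abdelmoniem et al. (2021) fit Laplace and other sparsity-inducing laws, and add further fitting stages to improve the tail estimate. Theorem 1 covers their single-stage Laplace rule, but not the multi-stage scheme. Li and Hoefler (2022) avoid fitting by reusing exact thresholds.

**Gradient Distribution.** Brownian motion that is reset at a fixed threshold has a triangular stationary law (Åström and Bernhardsson, 2002). Vilk et al. (2022) study the hydrodynamics of many particles when the farthest one is reset, which resembles Top$_k$. Our threshold is instead determined by a moment of the population. Our coupling alternates synchronous and mirror stages, as in Kolb and Wübker (2011). Our moment identity is modeled on the virial argument for the Keller–Segel equation (Blanchet et al., 2006).

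**Sparse Stochastic Optimization.** Rates that are logarithmic in $d$ are known for purpose-built methods. Closest to ours, Steinhardt et al. (2014), building on Xiao (2010), soft-threshold accumulated gradients at a prescribed, growing level. They obtain the near-minimax rate $\tilde O(s/T)$ for strongly convex problems with orthogonal noise features, and our Assumption 1 is a Gaussian relative of that condition. What is new here is that Gaussian$_k$ generates such a threshold by itself, without knowing the noise level.

## 3 Study on Fitted Thresholds

Write $\bar\Phi=1-\Phi$, and let $u_A$ denote $u$ with the coordinates outside $A$ set to zero. The constant $C$ may change from line to line.

### 3.1 Gradient Distribution

To isolate the feedback loop, consider pure noise $g_{t,i}=\sigma_i\xi_{t,i}$ with independent standard normal $\xi_{t,i}$. The scales $\sigma_i$ are drawn once, independently, from a law with finitely many positive values, for example one value per layer.

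We allow the threshold $z(d^{-1}\sum_i|u_i|^q)^{1/q}$ for any $q\in[1,2]$ and $z>0$. The mean of $u$ vanishes as $d\to\infty$, so $q=2$ gives the plain Gaussian$_k$ rule. The Laplace rule has $q=1$ and $z=\ln(d/k)$.

As $d\to\infty$ with $t$ fixed, the histogram of $u_t$ converges to the law of $U_t$, where

$$U_1=\sigma\xi_1,\qquad \tau_t=z\|U_t\|_q,\qquad U_{t+1}=U_t\mathbf 1\{|U_t|\le\tau_t\}+\sigma\xi_{t+1},\tag{1}$$

and $\|U\|_q=(\mathbb E|U|^q)^{1/q}$. Indeed, suppose that the thresholds before time $t$ converge. Each $U_j$ has a density, so all but $o(d)$ coordinates agree with independent copies of $U_t$. The law of large numbers and the bound $|u_{t,i}|\le\sum_{j\le t}|g_{j,i}|$ then give convergence of the next threshold. The fraction of coordinates sent is $\pi_t=\mathbb P(|U_t|>\tau_t)$.

**A moment identity.** Take $q=2$ and $\sigma=1$, and define

$$Q_t=\tfrac12z^2(\mathbb EU_t^2)^2-\mathbb EU_t^4 .$$

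Sparsification lowers the second moment by some $D\ge0$. It lowers the fourth moment by at least $\tau_t^2D=z^2D\,\mathbb EU_t^2$, so it raises $Q$ by at least $z^2D^2/2$. If the remaining second moment is $a$, the next gradient adds $1$ to the second moment and $6a+3$ to the fourth. Hence

$$Q_{t+1}-Q_t\ge(\tfrac12z^2-3)(2a+1).\tag{2}$$

For $z>\sqrt6$ this forces $\tau_t\to\infty$.

**The limiting law.** For $a>0$, let $Z_a$ have the density

$$\varphi_a(y)=\lambda(a)\,e^{-y^2/2}\int_{|y|}^a e^{w^2/2}\,dw,\qquad |y|\le a,\tag{3}$$

where $\lambda(a)$ is the normalizing constant. Put

$$z_q=\big((q+1)(q+2)/2\big)^{1/q},$$

so that $z_2=\sqrt6$ and $z_1=3$. The following theorem is proved in Appendices A.1–A.3.

**Theorem 1.** *Consider the recursion (1).*

*(a) If $z<z_q$, then $\sup_t\tau_t<\infty$ and $\inf_t\pi_t>0$.*

*(b) If $z>z_q$, the equation $c=z\|\sigma Z_{c/\sigma}\|_q$ has a unique solution $c>0$. There is a finite $M_0$ such that, if some $\tau_t$ exceeds $M_0$, then*

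$$\frac{\tau_t}{\sqrt t}\to c,\qquad \frac{U_t}{\sqrt t}\Rightarrow\sigma Z_{c/\sigma},\qquad \frac1{\ln T}\sum_{t\le T}\pi_t\to\mathbb E\,\lambda(c/\sigma).\tag{4}$$

*(c) For every $q$ and every law of $\sigma$, (4) holds for all sufficiently large $z$. If $q=2$ and $\sigma$ is constant, it holds for every $z>\sqrt6$.*

### 3.2 Theoretical Analysis and Results

We now turn to finite $d$, gradients that depend on the iterates, and both rules.

**Effect of the correction loop.** Suppose that $\theta>0$ and more than $4k/3$ coordinates exceed $3\theta/4$ in magnitude. The only sequences of multipliers that can then go below $1$ are $(1,\frac12,\frac34,\frac98)$ and $(1,\frac32,\frac34,\frac98)$. The final threshold $\tau$ therefore satisfies

$$\theta\le\tau\le\tfrac{27}8\theta.\tag{5}$$

**Dormant coordinates.** Fix a set $S$ of $s\le d/z^2$ coordinates. Let $A_t$ consist of $S$ and all coordinates sent by any worker before iteration $t$. We call the other coordinates *dormant*. The next lemma, proved in Appendix A.4, says that Gaussian dormant coordinates hold the threshold above almost all of their own values.

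**Lemma 1.** *Fix $v_0>0$, $\ell\ge1$ and $\delta\in(0,1)$. Suppose that for each worker there is a standard $d$-dimensional Brownian motion $B^p$ with*

$$u_{t,i}^p=\rho_t^p\,B_i^p(v_t^p)/\sqrt{v_t^p}\qquad(i\notin A_t),$$

*where the possibly random $v_t^p$ lie in $[v_0,e^\ell v_0]$, and the possibly random $\rho_t^p>0$ are nondecreasing in $t$. There are absolute constants $C_0,C_1$ such that, if*

$$d/k\ge\max\{C_0,(P\ell/\delta)^6\},\tag{6}$$

*then with probability at least $1-\delta$ the plain rule satisfies*

$$|A_t|\le m:=s+C_1Pkz^2\ell/\delta\qquad\text{for all }t.\tag{7}$$

*On the same event, (7) holds for the corrected rule, provided that $s\le c_0d/z^2$ and that $\|g_{t,A_t}^p\|^2\le c_0d(\rho_t^p)^2$ whenever $|A_t|\le m$. Here $c_0=10^{-3}$.*

**Freezing of GaussianK-SGD.** Draw $x^*\sim N(0,I_d)$ and let $f(x)=\sum_if_i(x_i)$. Here $f_i(x_i^*)=0$, and $f_i'(y)$ is $y-x_i^*$ clipped to $[-|x_i^*|,|x_i^*|]$. This Huber objective is convex and $1$-smooth, with minimum value $0$.

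Let $g_t^p=\nabla f(x_t)+\sigma\xi_t^p$ with independent $\xi_t^p\sim N(0,I_d)$. The coordinates of the initial gradient are i.i.d. Gaussian. The second moment of the gradient is bounded, so the usual convergence theorem for TopK-SGD applies.

First take $\sigma=0$ and $k=0.001d$, so that $z=3.0902\ldots$, and let $D=\{i:|x_i^*|\le3\}$. With probability tending to one as $d\to\infty$:

- $D$ contains more than $99.7\%$ of the coordinates and carries more than $97\%$ of $\|x^*\|^2$.
- $\|x_D^*\|^2\ge0.9706d$ and $\|x^*\|^2\le1.001d$.
- $|\sum_{i\in D}x_i^*|+\sum_{i\notin D}|x_i^*|\le0.009d$.
- More than $0.01d$ coordinates satisfy $2.33<|x_i^*|\le3$.

We always have $|u_{t,i}^p|\le t|x_i^*|$. As long as no coordinate of $D$ has been sent, we also have $u_{t,D}^p=-tx_D^*$. These facts give $3.03t\le\theta\le3.102t$, so (5) applies and no coordinate of $D$ is sent at time $t$ either.

For general $\sigma$, a dormant coordinate equals $-tx_i^*+\sigma\sum_{j\le t}\xi_{j,i}^p$. Divided by $t$, this process has the covariance of Brownian motion at the times $v_t=1+\sigma^2/t$. These times stay in a bounded interval for the whole infinite run. Lemma 1 therefore applies with $S=\emptyset$, $\rho_t^2=t^2+\sigma^2t$ and $\ell=1+\ln(1+\sigma^2)$.

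To check its last condition, note that a union bound gives, for $\xi\sim N(0,I_d)$,

$$\mathbb P\Big(\max_{|A|\le m}\|\xi_A\|^2>y\Big)\le(4d/m)^me^{-y/4}.$$

Under (6), $m/d$ is as small as we wish once $C_0$ is large. Outside an event of probability $\delta$ we thus have

$$\|x^*\|^2\ge d/2,\qquad \|x_A^*\|^2\le c_0d/2,\qquad \|\xi_{t,A}^p\|^2\le c_0dt/2$$

for all $t$, $p$ and $|A|\le m$. This verifies the condition. Each dormant coordinate contributes $(x_i^*)^2/2$ to the loss, so we have proved the following.

**Theorem 2.** *On this objective, both rules satisfy the following for every choice of step sizes.*

*(a) Let $k=0.001d$ and $\sigma=0$. With probability tending to one as $d\to\infty$, more than $99.7\%$ of the parameters are never updated, and $\inf_tf(x_t)\ge0.97f(x_1)$.*

*(b) Let $\sigma\ge0$ and assume (6) with $\ell=1+\ln(1+\sigma^2)$. With probability at least $1-2\delta$, at most $C_1Pkz^2\ell/\delta$ parameters are ever updated, and $\inf_tf(x_t)\ge0.999f(x_1)$.*

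The proof uses only that a coordinate does not move before it is sent. Momentum applied after aggregation therefore does not help.

### 3.3 Gaussian$_k$: A Denoising Operator

Suppressing the Gaussian part of the histogram is useful when that part is noise.

**Assumption 1.** *The function $f$ is $L$-smooth and $\Delta=f(0)-\inf f$ is finite. Each gradient call at $x$ uses fresh randomness and returns an unbiased $g$ with $\operatorname{Var}(g_i)\le\sigma^2$ for all $i$. There is a fixed set $S$ of size $s$ with the following property. Given a latent variable $r$ with $|r|\le\sigma$, the coordinates $g_i$ with $i\notin S\cup\operatorname{supp}(x)$ are i.i.d. $N(0,r^2)$. At $x=0$ we have $|r|\ge\sigma_0>0$.*

One example is a linear predictor with a smooth Lipschitz loss, possibly non-convex, whose derivative at prediction zero is bounded away from zero. The features need unit second moments, and those outside $S$ must be independent standard Gaussians that are independent of everything else. Then $r$ is the derivative of the loss. For logistic regression, $\sigma=1$ and $\sigma_0=1/2$. The operator knows neither $S$ nor $\sigma$.

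Under Assumption 1, the dormant coordinates are Brownian motions run on the clock $\sum_{j\le t}r_j^2$. Lemma 1 confines the run to $m$ coordinates, and the noise elsewhere never reaches the model. Appendix A.5 turns this into a rate.

**Theorem 3.** *Fix $\gamma\in(0,1)$. Suppose that Assumption 1 holds with $s\le(1-\gamma)d/z^2$, that $z^2\ge6/\gamma$, and that (6) holds with $\ell=1+\ln(T\sigma^2/\sigma_0^2)$. Put $\Lambda=mz^2\sigma^2$, with $m$ as in (7). There is a constant $C$, depending only on $\gamma$, for which the following holds.*

*Run the plain rule with $\eta=K/(LT)$, where $1\le K\le T/C$. For an event $\mathcal E$ of probability at least $1-\delta$,*

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\,\frac1T\sum_{t\le T}\|\nabla f(x_t)\|^2\Big]\le C\Big(\frac{L\Delta}K+\frac{K^2\Lambda}T\Big).\tag{8}$$

*If also $\|\nabla f\|^2\ge2\alpha(f-\inf f)$ with $0<\alpha\le L$, $K\ge L/\alpha$, and $T$ is even, then*

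$$\mathbb E\Big[\mathbf 1_{\mathcal E}\,\frac2T\sum_{T/2<t\le T}\|\nabla f(x_t)\|^2\Big]\le C\Big(\alpha\Delta e^{-\alpha K/(2L)}+\frac{K^2\Lambda}T\Big).\tag{9}$$

For fixed $\delta$ we have $\Lambda=\tilde O((s+Pk)\sigma^2)$. Balancing the terms of (8) gives the rate $(L\Delta)^{2/3}(\Lambda/T)^{1/3}$. In (9), a logarithmic $K$ gives $\tilde O((s+Pk)\sigma^2/T)$ for a fixed condition number.

**Sharpness of the sparsity condition.** Let $s>d/z^2$ be even, and let $x^*$ have $s/2$ entries equal to $1$, $s/2$ equal to $-1$, and the rest zero. The objective $\frac12\|x-x^*\|^2$ with additive $N(0,\sigma^2I)$ noise satisfies Assumption 1. We have

$$\theta(-x^*)=z\sqrt{s/d}>1=\|x^*\|_\infty.$$

Until something is sent, $u_t^p/t=-x^*+\sigma t^{-1}\sum_{j\le t}\xi_j^p$, and these averages are almost surely bounded in $t$. So the probability that the plain rule never sends anything tends to one as $\sigma\to0$. The sparsity limit is therefore $d/z^2\sim d/(2\ln(d/k))$.

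## 4 Numerical Values and Comparisons

### 4.1 Numerical Results of the Gaussian$_k$ Operator

The critical density in Theorem 1 is $\bar\Phi(\sqrt6)\approx0.72\%$ for the Gaussian fit and $e^{-3}\approx5.0\%$ for the Laplace fit. Integrating (3) gives

$$\frac1{\lambda(a)}=\sum_{n\ge0}\frac{a^{2n+2}}{(n+1)(2n+1)!!},\qquad \mathbb EZ_a^2=1-a^2\lambda(a).\tag{10}$$

For $q=2$, $\sigma=1$ and $k=0.001d$, we obtain $c\approx2.88$ and $\lambda(c)\approx0.016$. This is the traffic $16k\ln T$ quoted above.

### 4.2 Comparison with Dense-SGD and TopK-SGD

Take $P=1$ and $f(x)=\frac12\|x-x^*\|^2$, with $x^*=(1,0,\dots,0)$ and additive $N(0,I_d)$ noise. For fixed $k$, Theorem 3 shows that plain GaussianK-SGD achieves $T^{-1}\sum_t\|\nabla f(x_t)\|^2\to0$ in probability with $T=\lceil\ln^3d\rceil$. The two baselines need $\Omega(d)$ iterations (Appendix A.6).

**Theorem 4.** *Let $d$ be large, $k\ge2$, and $T\le d/(2k)$ a multiple of $1000$. Run either Dense-SGD with any deterministic step sizes or TopK-SGD with any constant step size. With probability at least $1/2$, the average $T^{-1}\sum_{t\le T}\|\nabla f(x_t)\|^2$ exceeds a positive absolute constant.*

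## 5 Conclusion

Under error compensation and at small densities, Gaussian$_k$ suppresses the Gaussian part of the gradient histogram. This reduces its traffic to a logarithm of time, prevents it from learning a dense Gaussian signal, and lets it learn a sparse signal with almost no dependence on the dimension.

Theorem 1 concerns pure noise with $d\to\infty$ taken first, and it leaves $z=z_q$ open. Theorem 3 gives no speedup in $P$, and its constants are not optimized to reach $k=0.001d$. We ran no training experiments and make no claim about which regime a given deep network is in.

## A Appendix

### A.1 A Comparison Principle for Residuals

A *reset motion* moves as a standard Brownian motion and is set to zero at a locally finite set of stopping times. For a positive barrier function $b$, let $Y^b$ be the motion that is reset exactly when $|Y_r^b|$ reaches $b(r)$. We write $\preceq$ for stochastic order and use two standard facts.

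**Continuity.** Suppose that $b$ is $\frac12$-Hölder. By the law of the iterated logarithm, Brownian motion crosses $b$ immediately after touching it. Almost surely there are finitely many resets on a compact interval and none at a given later time $r$. Induction over the resets shows that $Y_r^b$ is almost surely continuous under uniform perturbations of the starting point, the driving path and the barrier.

**Regeneration.** If the cycle length of a regenerative process has a density and a finite mean, the process converges in total variation to its normalized occupation measure over one cycle (Asmussen, 2003, Ch. VI). We use two cases.

- $Y^1$ converges to a variable $R$ with density $1-|y|$. Thus $\mathbb P(|R|>x)=(1-x)_+^2$ and $\|R\|_q=1/z_q$.
- For $b(r)=a\sqrt r$, the process $Y_r^b/\sqrt r$ in the time $\ln r$ has generator $\frac12\partial_y^2-\frac y2\partial_y$ and is reset at $\pm a$. Its Green function from zero is $\varphi_a/\lambda(a)$, so it converges to $Z_a$.

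Both limits are uniform in the starting point, because the first reset times are uniformly tight.

**Lemma 2.** *Let $b$ be positive, nondecreasing and $\frac12$-Hölder. Let $X$ be any reset motion with $|X|<b$. If $X$ starts at zero, or at the same point as $Y^b$, then $|X_r|\preceq|Y_r^b|$ for all $r$.*

*Proof.* By continuity we may approximate $b$ from above and assume that it is a step function. Drive $X$ and $Y=Y^b$ by the same Brownian motion. We may flip the sign of $Y$ at stopping times, since this preserves the law of $|Y|$.

Put $x=|X|$ and $y=|Y|$. We maintain the invariant

$$x=y,\qquad\text{or}\qquad x<y\ \text{ and }\ x+y\le b.$$

If $x=y$, set $Y=X$. Otherwise proceed in two stages.

1. Give $X$ and $Y$ the same sign, and run until $x=y$ or $x+y=b$.
2. In the second case, give them opposite signs. Now $x+y$ stays equal to $b$ until $x=y=b/2$ or $(x,y)=(0,b)$. In the latter event $Y$ is reset, and again $x=y$.

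A reset of $X$ produces a pair $(0,y)$, which satisfies the invariant. An increase of $b$ also preserves it. Restart the procedure after either event. ∎

Define $V(x,r)=\mathbb E^x|Y_r^1|^q$ and $H_r(x)=V(x,r)-|x|^q$. Both are even in $x$ and jointly continuous for $r>0$, and $V(1,r)=V(0,r)$.

**Lemma 3.** *For $x\in[0,1]$ and $r>0$,*

$$0\le V(x,r)-V(0,r)\le\min\{1,(1-x)/\sqrt r\}.\tag{11}$$

*Moreover, $H_r$ is strictly decreasing on $[0,1]$, $H_r(0)-H_r(1)=1$, and $\mathbb EH_r(R)=0$.*

*Proof.* Apply the coupling above from $(0,x)$. Each stage ends no later than the first passage of a Brownian motion to a point at distance $(1-x)/2$. The coupling time is thus dominated by the hitting time of $1-x$, which exceeds $r$ with probability at most $(1-x)/\sqrt r$. This proves (11).

For $0\le x<y\le1$, run $X=x+B$ and $Y=y+B$ until the first time $\nu$ at which $|X|=|Y|$ or $Y=1$. On $\{\nu<r\}$, (11) gives $V(Y_\nu,r-\nu)\le V(X_\nu,r-\nu)$. Hence

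$$V(y,r)-V(x,r)\le\mathbb E\big[|Y_r|^q-|X_r|^q;\ \nu\ge r\big].$$

The process $|Y|^q-|X|^q$, stopped at $\nu$, is a nonnegative supermartingale. This follows from the Itô–Tanaka formula, because $Y\ge|X|$, $Y$ stays away from zero, and the second derivative of $w^q$ is nonincreasing on $(0,1]$. With positive probability the process is stopped before time $r$ at a positive value. The right side above is therefore strictly less than $y^q-x^q$, which proves the monotonicity.

The last two claims follow from $V(1,r)=V(0,r)$ and the stationarity of $R$. ∎

### A.2 Growth of the Threshold

Interpolate (1) by a process $\mathcal U$ that moves as $\sigma W$, with $W$ a Brownian motion. It is reset at the integer $t$ if $U_t=\mathcal U(t-)$ exceeds $\tau_t$ in magnitude.

Suppose that all thresholds before time $r$ are at most $M$. We claim that, uniformly in $r$ and $x\ge0$ as $M\to\infty$,

$$\mathbb P\big(|\mathcal U(r-)|>xM\ \big|\ \sigma\big)\le(1-x)_+^2+o(1).\tag{12}$$

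Put $M'=M+\sqrt M$. Divide space by $M'$, multiply time by $\sigma^2/M'^2$, and add a reset at $\pm1$. We call the result the *rescaled motion*. An added reset requires $\sigma W$ to move by $\sqrt M$ within one iteration. Over $O(M^2)$ iterations this has probability $o(1)$.

Fix a large $K$. If $r\le KM^2$, use Lemma 2 to compare the rescaled motion, started at zero, with the stationary $Y^1$. Otherwise start it at iteration $\lfloor r-KM^2\rfloor$ and compare it with $Y^1$ started at the same point. Regeneration and $K\to\infty$ give (12).

**Proof of Theorem 1(a).** If all earlier thresholds are at most $M$, then $|U_t|\le M+\sigma|\xi_t|$. Together with (12), this gives $\tau_t\le(z/z_q+o(1))M\le M$ for large $M$. Induction bounds every threshold by $M$. It follows that $\pi_t\ge\mathbb P(\sigma|\xi|>2M)$. ∎

Above the critical point we must exclude a sudden drop of the threshold, which could release a large part of the residual at once.

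**Lemma 4.** *Let $z>z_q$. There are $h,\omega_0>0$ such that the following holds for each $\omega\in(0,\omega_0]$ and all sufficiently large $M$. Suppose that $\tau_j\le M$ for $j\le t_0$ and $\tau_{t_0}\ge(1-\omega/2)M$. Then the threshold leaves $[(1-\omega)M,M]$ within $\lceil hM^2\rceil$ iterations, and it leaves upward.*

*Proof.* Take $\omega\le1/4$. Let $0<t-t_0\le\lceil hM^2\rceil$, and suppose that $\tau_{t_0},\dots,\tau_{t-1}$ lie in the interval. Condition on $\sigma$, and let $X$ be the rescaled motion from $t_0-$ to $t-$. Denote its initial value by $X_0$ and its duration by $r=\sigma^2(t-t_0)/M'^2$.

The process $V(X_v,r-v)$ is a martingale apart from its jumps at resets. Every reset starts from magnitude at least $1-2\omega$. By (11), a reset at time $v$ costs at most $\min\{1,2\omega/\sqrt{r-v}\}$.

Split $[0,r]$, starting from its right end, into intervals of length $\omega^2$. By (12), the probability of a reset in a given interval is at most

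$$\mathbb E\big(2\omega+\omega\sup\nolimits_{v\le1}|B_v|\big)^2+o(1)\le C\omega^2.$$

Each further reset in that interval has conditional probability at most $1/2$. The total expected cost is therefore at most

$$C\omega^2\Big(1+\sum_{1\le j\le r/\omega^2}j^{-1/2}\Big)\le C(\omega^2+\omega\sqrt h).$$

Averaging over $\sigma$, we obtain

$$\Big(\frac{\tau_t}M\Big)^q\ge\Big(\frac{\tau_{t_0}}M\Big)^q+z^q\,\mathbb EH_r(X_0)-Cz^q\omega(\omega+\sqrt h)-o(1).\tag{13}$$

Lemma 3 and (12) give $\mathbb EH_r(X_0)\ge-o(1)$. Choose $h$ and $\omega_0$ with $Cz^q(\omega_0+\sqrt h)\le1/8$. Since $(1-\omega/2)^q-(1-\omega)^q\ge\omega/4$, (13) excludes a downward exit.

Next consider all families of conditional laws of a variable $X$, given $\sigma$, that satisfy $|X|\preceq|R|$ conditionally and $\mathbb E|X|^q\le z^{-q}$ overall. These families form a weakly compact set. Since $z^{-q}<\mathbb E|R|^q$, in each family some conditional law of $|X|$ differs from that of $|R|$. By Lemma 3, $\mathbb EH_{\sigma^2h}(X)$ has a minimum $\beta>0$ on this set, and $\beta$ does not depend on $\omega$.

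Every limit of the laws of $X_0$ as $M\to\infty$ lies in this set. Reduce $\omega_0$ so that $z^q\beta>2\omega_0$. At $t=t_0+\lceil hM^2\rceil$, the right side of (13) is then at least

$$1-\omega+z^q\beta-\omega/8-o(1)>1.$$

So the threshold has left upward by that time. ∎

### A.3 Proof of Theorem 1(b) and (c)

**Order of growth.** Let $M_0$ be large and let $t_0$ be the first time at which the threshold exceeds it. Apply Lemma 4 with $M=\tau_{t_0}/(1-\omega/2)$, and repeat at each exit time. Every stage multiplies the record by at least $(1-\omega/2)^{-1}$, and its duration is at most a constant times the squared record. Summing the durations gives $\underline c:=\liminf\tau_t/\sqrt t>0$.

Once the records are unbounded, $\omega$ can be taken arbitrarily small. Hence

$$\tau_t\big/\max_{j\le t}\tau_j\to1.\tag{14}$$

We also have $|U_{t+n}|\le|U_t|+2\sigma\max_{j\le n}|W_{t+j}-W_t|$. Therefore $\tau_{t+n}\le\tau_t+C\sqrt n$ and $\bar c:=\limsup\tau_t/\sqrt t<\infty$.

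**Scaling limit.** By this increment bound and (14), every subsequence of the functions $r\mapsto\tau_{\lfloor nr\rfloor}/\sqrt n$ has a locally uniform limit point $b$ on $(0,1]$. The function $b$ is nondecreasing and $\frac12$-Hölder, and

$$\underline c\sqrt r\le b(r)\le\bar c\sqrt r.$$

Fix $r_0\in(0,1)$ and pass to a further subsequence along which the rescaled state at time $r_0$ converges in law, given $\sigma$. By continuity, $U_n/\sqrt n$ converges to $\sigma Y_1^{b/\sigma}$, started from that law at time $r_0$.

Lemma 2 bounds $|Y_1^{b/\sigma}|$ from below by the motion with barrier $\underline c\sqrt r/\sigma$ started at zero. It bounds it from above by the motion with barrier $\bar c\sqrt r/\sigma$ started at the same point. Let $r_0\to0$ and use regeneration. Every limit point $U$ of $U_n/\sqrt n$ then satisfies, given $\sigma$,

$$\sigma|Z_{\underline c/\sigma}|\preceq|U|\preceq\sigma|Z_{\bar c/\sigma}|.\tag{15}$$

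Moments converge as well, since $|U_n|\le\tau_{n-1}+\sigma|\xi_n|$. Put $G(c)=\|\sigma Z_{c/\sigma}\|_q/c$. Taking subsequences that attain $\underline c$ and $\bar c$ gives

$$zG(\underline c)\le1\le zG(\bar c).\tag{16}$$

**Uniqueness.** For $a<a'$, the barrier $\sqrt{1+a'^2r}$ lies below $\sqrt{1+a^2r}$ on $(-1/a'^2,0]$. Start the lower motion at zero near the left endpoint, and start the upper motion in its self-similar law. Lemma 2 and regeneration give $|Z_{a'}|/a'\preceq|Z_a|/a$. Thus $G$ is nonincreasing.

By (3) and (10), $G$ is real analytic, with $G(0+)=1/z_q$ and $G(\infty)=0$. It is therefore strictly decreasing, and $zG(c)=1$ has a unique root. Now (16) forces $\underline c=\bar c=c$. The limit law follows from (15) and symmetry.

**Traffic.** Condition on $\sigma$. The second-moment balance in (1), together with (10), gives

$$\frac1t\sum_{j<t}\mathbb E\big[U_j^2;\ |U_j|>\tau_j\big]=\sigma^2-\frac{\mathbb EU_t^2}t\to c^2\lambda(c/\sigma).$$

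A value sent at time $j$ has magnitude between $\tau_j$ and $\tau_{j-1}+\sigma|\xi_j|$. The $j$th summand is therefore $(c^2+o(1))j\pi_j+o(1)$, where $\pi_j$ is conditional on $\sigma$. Hence $\sum_{j\le t}j\pi_j\sim\lambda(c/\sigma)t$. Partial summation and averaging over $\sigma$ finish (b).

**Part (c).** The second claim follows from (2). For the first, let $\sigma_-$ and $\sigma_+$ be the smallest and largest scales. The event

$$\sup_{r\le t/2}|W_r|\le\sqrt t,\qquad\sup_{r\le t}|W_r|\le3\sqrt t,\qquad W_t\ge2\sqrt t$$

has a probability $p_0>0$ that does not depend on $t$. Suppose that $\tau_j\ge9\sigma_+\sqrt j$ for $j<t$. On this event there is no reset in $(t/2,t)$, so $U_t\ge\sigma_-\sqrt t$. Thus $\tau_t\ge zp_0\sigma_-\sqrt t$, and the induction closes when $z\ge9\sigma_+/(p_0\sigma_-)$. ∎

### A.4 Proof of Lemma 1

We take $C_0$ large, so that $z$ and $d$ are large. Note that $z^2\le2\ln(d/k)$. Put $\zeta_i^p(v)=B_i^p(v)/\sqrt v$ and $w=z-6/z$. All suprema are over $v\in[v_0,e^\ell v_0]$. Define

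$$F=\Big\{i:\max_p\sup_v|\zeta_i^p|>w\Big\},\qquad \Sigma=\sum_{p,i}\sup_v\big((\zeta_i^p)^2-w^2+1\big)_+\ge|F|.$$

We use three events.

*(i) Few large values.* Cover the range of $v$ by $\lceil\ell z^2\rceil$ intervals with endpoint ratio $e^{1/z^2}$. The reflection principle gives

$$\mathbb P\big(\sup\nolimits_v|\zeta_i^p|>x\big)\le4\lceil\ell z^2\rceil\,\bar\Phi\big(xe^{-1/(2z^2)}\big).$$

We have $\int_a^\infty2x\bar\Phi(x)\,dx\le2\bar\Phi(a)$ and $\bar\Phi(z-8/z)\le Ck/d$, so $\mathbb E\Sigma\le CPkz^2\ell$. By Markov's inequality, $\Sigma\le m-s$ with probability at least $1-\delta/2$. By (6),

$$m-s\le C_1dz^2(k/d)^{5/6}\le d/z^4.$$

*(ii) Stable moments.* Let $\psi$ be either clipping to $[-z,z]$ or its square. Both functions are $2z$-Lipschitz. The increments of $d^{-1}\sum_{i\notin S}\psi(\zeta_i^p(v))$ thus have sub-Gaussian norm at most $Cz\sqrt{|\ln(v/v')|/d}$.

By Dudley's tail bound (Vershynin, 2018, Thm. 8.1.6), the deviation from the mean over a unit interval of $\ln v$ exceeds $Cz(1+y)/\sqrt d$ with probability at most $Ce^{-y^2}$. So all deviations are at most $z^{-2}$, except with probability $CP\ell e^{-d/(Cz^6)}\le\delta/4$.

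*(iii) Many moderately large values.* On an interval of $\ln v$ of length $0.1$, each $\zeta_i^p$ stays above $0.8z$ with probability at least $\frac12\bar\Phi(0.9z)\ge4(k/d)^{0.82}$. Apply Chernoff's bound on every such interval. For every $p$ and $v$, at least $d(k/d)^{0.82}$ indices outside $S$ then have $\zeta_i^p(v)>0.8z$. The failure probability is at most $CP\ell e^{-d^{0.18}/4}\le\delta/4$. Since $0.82<5/6$, this count exceeds $|F|+4k/3$.

**The plain rule.** On these events we prove $A_t\subset S\cup F$ by induction. Fix a worker, normalize $\rho_t=1$, and let $D$ be the complement of $S\cup F$. On $D$ we have $u_i=\zeta_i$ and $|u_i|\le w$. Events (i) and (ii) give

$$\Big|\frac1d\sum_{i\in D}u_i\Big|\le\frac2{z^2},\qquad 1-\frac4{z^2}\le\frac{\|u_D\|^2}d\le1+\frac1{z^2}.$$

Let $y=\|u_{D^c}\|/\sqrt d$. Since $|D^c|\le2d/z^2$,

$$|\operatorname{mean}(u)|\le\frac2{z^2}+\frac{\sqrt2\,y}z,\qquad \operatorname{sd}(u)^2\ge1-\frac5{z^2}+\frac{y^2}2 .$$

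Consequently $\theta\ge(z-2/z)\operatorname{sd}(u)-2/z^2\ge w$. No coordinate of $D$ is sent, which closes the induction.

**The corrected rule.** Add to the induction the claim that the threshold at time $t$ is at most $4z\rho_t$. Since $\rho_{t-1}\le\rho_t=1$, we have $\|u_{A_t}\|\le4z\sqrt m+\sqrt{c_0d}$. We also have

$$\|u_{F\setminus A_t}\|^2\le z^2|F|+\Sigma\le2d/z^2.$$

Hence $y\le0.2$, and $\theta\le\sqrt{1+z^2}\,\|u\|/\sqrt d\le1.05z$. By (iii), more than $4k/3$ coordinates exceed $3\theta/4$. Now (5) places the final threshold in $[w,4z]$, which proves both induction claims. ∎

### A.5 Proof of Theorem 3

Put $v_t^p=\sum_{j\le t}(r_j^p)^2\in[\sigma_0^2,\sigma^2T]$. Given the past and $r_t^p$, the dormant gradient coordinates are Brownian increments of duration $(r_t^p)^2$. Interpolate them by independent bridges, use auxiliary Brownian segments on the other coordinates, and concatenate. After extension past $v_T^p$, this gives a Brownian motion $B^p$ with $u_{t,i}^p=B_i^p(v_t^p)$ for $i\notin A_t$.

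Let $I_t=\mathbf 1\{|A_t|\le m\}$, which is nonincreasing and known before iteration $t$. By Lemma 1, the event $\mathcal E=\{I_{T+1}=1\}$ has probability at least $1-\delta$. Write $G_t=\mathbb E[I_t\|\nabla f(x_t)\|^2]$, and normalize $\inf f=0$.

**Residuals.** Set $\kappa^2=(1+z^2)m/d$. Then $\kappa^2\le1-\gamma+3/z^2\le1-\gamma/2$. Since $\theta(u)\le\sqrt{1+z^2}\,\|u\|/\sqrt d$, on $\{I_t=1\}$ we have

$$\sqrt m\,\|\epsilon_{t+1}^p\|_\infty\le\kappa\Big(\sqrt m\,\|\epsilon_t^p\|_\infty+\|g_{t,A_t}^p\|+\|B^p(v_t^p)\|\Big).$$

Let $\mathcal R_t=\frac mP\sum_p\|\epsilon_t^p\|_\infty^2$. Young's inequality and Doob's bound $\mathbb E\sup_{v\le\sigma^2T}\|B^p(v)\|^2\le4d\sigma^2T$ give

$$\mathbb E[I_t\mathcal R_{t+1}]\le(1-\gamma/4)\,\mathbb E[I_t\mathcal R_t]+CG_t+C\Lambda T.\tag{17}$$

**Newly sent coordinates.** Bars denote averages over workers. Put $N_t=A_{t+1}\setminus A_t$ and $J_t=\mathbb E[I_{t+1}\|\bar u_{t,N_t}\|^2]$. The sets $N_t$ with $I_{t+1}=1$ are disjoint and have total size at most $m$. Split each squared entry at $z^2\sigma^2T$ and apply the reflection principle:

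$$\sum_tJ_t\le mz^2\sigma^2T+d\,\mathbb E\Big(\sup_{v\le\sigma^2T}B_1^1(v)^2-z^2\sigma^2T\Big)_+\le(mz^2+8k)\sigma^2T\le C\Lambda T.\tag{18}$$

**Descent.** We correct the iterate on $A_t$ only, setting $y_t=x_t-\eta\bar\epsilon_{t,A_t}$. Then

$$y_{t+1}=y_t-\eta\bar g_{t,A_t}-\eta\bar u_{t,N_t}.$$

By Assumption 1, $\nabla f(y_t)$ is supported on $A_t$, so it is orthogonal to the last term. Smoothness gives

$$f(y_{t+1})\le\Big[f(y_t)-\eta\langle\nabla f(y_t),\bar g_t\rangle+\tfrac{L\eta^2}2\|\bar g_{t,A_t}\|^2\Big]+\tfrac{L\eta^2}2\|\bar u_{t,N_t}\|^2.$$

The bracket is at least $f(y_t-\eta\bar g_{t,A_t})\ge0$. After multiplying by $I_{t+1}$, we may therefore replace that factor by $I_t$ in front of the bracket.

On $\{I_t=1\}$ we have $\|x_t-y_t\|^2\le\eta^2\mathcal R_t$. There the conditional mean of the bracket is at most

$$f(y_t)-\tfrac\eta2\|\nabla f(y_t)\|^2-\tfrac\eta2\|\nabla f(x_t)\|^2+\tfrac{L^2\eta^3}2\mathcal R_t+\tfrac{L\eta^2}2\big(\|\nabla f(x_t)\|^2+m\sigma^2\big).$$

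Define $\Psi_t=\mathbb E\big[I_t\big(f(y_t)+4\gamma^{-1}L^2\eta^3\mathcal R_t\big)\big]$. Combine the last bound with (17), using that $L\eta$ is small and $L\eta T\ge1$:

$$\Psi_{t+1}\le\Psi_t-\tfrac\eta2\,\mathbb E\big[I_t\big(\|\nabla f(y_t)\|^2+L^2\eta^2\mathcal R_t\big)\big]-\tfrac\eta4G_t+CL^2\eta^3\Lambda T+L\eta^2J_t.\tag{19}$$

Summing (19), with $\Psi_1=\Delta$ and (18), proves (8).

Under the additional hypothesis of (9), the first subtracted term in (19) is at least $\alpha\eta\Psi_t$. Hence

$$\Psi_{T/2+1}\le\Delta e^{-\alpha K/(2L)}+CK^2\Lambda/(\alpha T).$$

Summing (19) over $t>T/2$ and using $1/(\eta T)\le\alpha$ proves (9). ∎

### A.6 Proof of Theorem 4

**Dense-SGD.** We have $x_t=\sum_{j<t}w_j(x^*-\xi_j)$ for deterministic weights that depend on $t$. Put $\nu=(d\sum_jw_j^2)^{1/2}$, so that $|\sum_jw_j|\le\nu$. Except with probability $CTe^{-d/C}$, two bounds hold for every $t\le T$: the first coordinate satisfies $|x_{t,1}|\le2\nu$, and the other coordinates have squared norm at least $\nu^2/2$. Considering $\nu\le1/4$ and $\nu>1/4$ gives $\|x_t-x^*\|^2\ge1/32$.

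**TopK-SGD with $\eta T\le1/10$.** We have $|x_{t,1}|\le\eta\sum_{j<t}|g_{j,1}|$ and $\mathbb E|g_{j,1}|\le\mathbb E|x_{j,1}|+2$. Gronwall's inequality gives

$$\mathbb E\max_{t\le T}|x_{t,1}|\le2(e^{0.1}-1)<1/4.$$

With probability at least $1/2$, the squared error is therefore at least $1/4$ throughout.

**TopK-SGD with $\eta T>1/10$.** Except with probability $Te^{-d/C}$, for every $t\le T$ at least $d/2$ indices $i\ne1$ satisfy $|\sum_{j\le t}\xi_{j,i}|>\sqrt t/2$. At least $k$ of them have never been sent. Every value sent after time $T/8$ thus has magnitude at least $\sqrt T/6$, and it moves its coordinate by at least $1/(60\sqrt T)$.

Call a transmission of a coordinate $i\ne1$ *outward* if it leaves $|x_i|\ge1/(120\sqrt T)$. Each transmission of such a coordinate in $(T/8,T/2]$ is either outward or the next transmission of that coordinate after an outward one. The number $N$ of outward transmissions in this window therefore satisfies

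$$2N+kT/8\ge3(k-1)T/8,$$

so $N\ge T/16$.

Call an outward transmission *quiet* if the partial sums of the noise in its coordinate stay within $\sqrt T/12$ during the next $T/1000$ iterations. By Kolmogorov's inequality, this fails with conditional probability at most $0.144$. By Markov's inequality, with probability at least $0.7$, at most half of the first $\lceil T/16\rceil$ outward transmissions in the window fail to be quiet.

After a quiet transmission there are two possibilities. Either $x_i$ stays constant for $T/1000$ iterations, or it is sent again after $n$ iterations with $n|x_i|\ge\sqrt T/12$. In both cases its holding period contributes a positive absolute constant to $\sum_t\|x_t-x^*\|^2$. Distinct transmissions contribute distinct terms, and with probability at least $1/2$ there are at least $T/32$ quiet ones. ∎
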